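# A SHORT PROOF OF STRONG STATIONARITY FOR THE CONTROL OF A NONSMOOTH COUPLED SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Betz's strong stationarity theorem for the optimal control of a nonsmooth ODE in Banach space coupled with a smooth equation. We retain the standing hypotheses on the data and on the control-to-state map, as well as the dense range constraint qualification. As in the original result, there are no control constraints. The proof rests on one exact penalty inequality for the linearized ODE. Evaluated at zero, it produces the multiplier. Evaluated at an arbitrary direction, it produces the variational inequality of the optimality system. In particular, the existence of the multiplier, which is a hypothesis of the original theorem, becomes a conclusion. As a consequence, strong stationarity for a viscous two-field damage model follows without regularization, for every Fréchet differentiable objective.

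**Key words.** strong stationarity, nonsmooth optimal control, coupled systems, exact penalization, viscous damage model

**AMS subject classifications.** 34G25, 49J27, 49K27

## 1. Introduction.

This paper deals with necessary optimality conditions for the problem

$$
\text{(P)}\qquad
\begin{aligned}
\min_{\ell\in L^2(0,T;V)}\quad & J(y,u,\ell)\\
\text{s.t.}\quad & \dot y(t)=f(\Phi(y(t),u(t)))\quad\text{a.e. in }(0,T),\quad y(0)=0,\\
&\Psi(y(t),u(t))=\ell(t)\quad\text{a.e. in }(0,T).
\end{aligned}
$$

The mappings $J$, $\Phi$, $\Psi$ are differentiable, whereas $f$ is only Lipschitz continuous and directionally differentiable; see Assumptions 2.1 and 2.2 for the full setting. At a local minimizer, all directional derivatives of the reduced objective are nonnegative (B-stationarity). A system of conditions on dual variables is called strong stationary if it is equivalent to this property.

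Such systems go back to Mignot [12] and Mignot and Puel [13] for the obstacle problem. Later results cover nonsmooth parabolic and elliptic equations [11, 7], variational inequalities of the second kind [8], and rate-independent evolutions [6]. For (P), strong stationarity is due to Betz [2, Thm. 2.11]. Besides the standing hypotheses, her theorem has two assumptions: $\partial_u\Phi$ has dense range at the minimizer, and one of the adjoint equations admits a multiplier $\lambda$ [2, Assumps. 2.6 and 2.9]. The proof extends the surjectivity argument of Meyer and Susu [11] by means of a density lemma [2, Lem. 2.8]. In the application to damage, the assumption on $\lambda$ is verified by smoothing the control problem [2, App. B]. The theorem is restated with both assumptions in [4], and the same combination of smoothing and surjectivity arguments is used for related problems in [1, 3]. We are not aware of a different proof.

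In section 2 we prove the theorem without the density lemma and without the assumption on $\lambda$. The idea is that an approximate solution of a Lipschitz ODE is close to an exact one. B-stationarity therefore extends to approximate solutions of the linearized ODE, at the cost of a term proportional to the residual. The multiplier and the variational inequality are both read off from the resulting inequality (2.8). Bounding the cost of infeasibility in this way is the classical principle of exact penalization; cf. [9, Prop. 2.4.3]. We keep two ingredients of [2]: the construction of the adjoint state $w$, and the choice of the test function $\zeta$ in (2.8). Remark 2.7 compares the two proofs.

Section 3 applies the result to the damage model of [2, sect. 4]. We recover its optimality system under weaker requirements on the objective. No result of [2] is used in any of our proofs.

**Notation.** We fix $T>0$ and write $L^2(X):=L^2(0,T;X)$ for a Banach space $X$. The functions in $H^1(0,T;X)$ that vanish at $0$ form the space $H^1_0(X)$, and those that vanish at $T$ form $H^1_T(X)$. Simple functions are dense in $L^2(X)$, and $L^2(X)^*=L^2(X^*)$ if $X$ is reflexive [10]. Norms and pairings without a subscript are those of the relevant $L^2$ space. The range of an operator $B$ is $\operatorname{Rg}B$, and $\chi_I$ is the characteristic function of a set $I$. Superposition operators carry the name of the underlying mapping.

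## 2. Strong stationarity via an exact penalty inequality.

The next two assumptions are those of [2, Assumps. 2.1 and 2.3]. They hold throughout this section.

*Assumption 2.1 (data).* There is $L>0$ such that the following holds.

1. The real Banach spaces $V,Y,U$ are reflexive, and $V$ is continuously and densely embedded in $U^*$.
2. $\Phi:Y\times U\to Y^*$ and $\Psi:Y\times U\to U^*$ are Gâteaux differentiable, with derivatives bounded in norm by $L$.
3. $f:Y^*\to Y$ is directionally differentiable and Lipschitz continuous with constant $L$.
4. $J:L^2(Y)\times L^2(U)\times L^2(V)\to\mathbb R$ is Fréchet differentiable.

*Assumption 2.2 (control-to-state map).* For each $\ell\in L^2(V)$ the following holds.

1. The state system in (P) has exactly one solution $S(\ell)=(y,u)\in H^1_0(Y)\times L^2(U)$.
2. $S:L^2(V)\to L^2(Y)\times L^2(U)$ is directionally differentiable at $\ell$. For $h\in L^2(V)$, the derivative $S'(\ell;h)$ is the unique solution $(\eta,v)\in H^1_0(Y)\times L^2(U)$ of
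$$
\dot\eta=f'\big(\Phi(y,u);\Phi'(y,u)(\eta,v)\big),\qquad \Psi'(y,u)(\eta,v)=h. \tag{2.1}
$$
3. There is $K>0$ with $\|S'(\ell;h)\|\le K\|h\|_{L^2(U^*)}$ for all $h\in L^2(V)$. Moreover, if $(\eta,v)\in H^1_0(Y)\times L^2(U)$ solves (2.1) for some $h\in L^2(U^*)$, and if $h_n\in L^2(V)$ tends to $h$ in $L^2(U^*)$, then $S'(\ell;h_n)\to(\eta,v)$ in $L^2(Y)\times L^2(U)$.

We fix a control $\bar\ell$ and set $(\bar y,\bar u):=S(\bar\ell)$ and $\bar z:=\Phi(\bar y,\bar u)$. The partial derivatives of $J$ at $(\bar y,\bar u,\bar\ell)$ are denoted by $J_y,J_u,J_\ell$. We further abbreviate

$$
A:=\partial_y\Phi(\bar y,\bar u),\quad B:=\partial_u\Phi(\bar y,\bar u),\quad C:=\partial_y\Psi(\bar y,\bar u),\quad D:=\partial_u\Psi(\bar y,\bar u),\quad F(\rho):=f'(\bar z;\rho).
$$

These five operators act pointwise in time. As limits of difference quotients, they preserve measurability and are Lipschitz continuous with constant $L$ at almost every time. They vanish at $0$, so they map between the corresponding $L^2$ spaces. At $\bar\ell$, system (2.1) reads $\dot\eta=F(A\eta+Bv)$, $C\eta+Dv=h$.

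**Lemma 2.3** (B-stationarity). *If $\bar\ell$ is a local minimizer of* (P)*, then*

$$
\langle J_y,\eta\rangle+\langle J_u,v\rangle+\langle J_\ell,h\rangle\ge0\qquad\text{for all }h\in L^2(V),\text{ where }(\eta,v)=S'(\bar\ell;h). \tag{2.2}
$$

*Proof.* We have $S(\bar\ell+\tau h)=S(\bar\ell)+\tau(\eta,v)+o(\tau)$ as $\tau\searrow0$. Since $J$ is Fréchet differentiable, the left-hand side of (2.2) is the right derivative of $\tau\mapsto J(S(\bar\ell+\tau h),\bar\ell+\tau h)$ at $0$. ∎

*Assumption 2.4 (constraint qualification).* The range of $B:L^2(U)\to L^2(Y^*)$ is dense.

Our only tool is the Picard–Lindelöf theorem with its error bound. We include the usual proof by Bielecki's weighted norm [5].

**Lemma 2.5** (residual estimate). *Let $\kappa>0$, and let $g:L^2(Y)\to L^2(Y)$ satisfy $\|g(\eta_1)(t)-g(\eta_2)(t)\|_Y\le\kappa\|\eta_1(t)-\eta_2(t)\|_Y$ a.e. for all $\eta_1,\eta_2$. Then $\dot\eta=g(\eta)$ has exactly one solution $\eta\in H^1_0(Y)$, and*

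$$
\|\eta-\zeta\|\le 2Te^{2\kappa T}\,\|\dot\zeta-g(\zeta)\|\qquad\forall\,\zeta\in H^1_0(Y). \tag{2.3}
$$

*Proof.* Equip $C([0,T];Y)$ with the norm $|\eta|:=\max_t e^{-2\kappa t}\|\eta(t)\|_Y$. Since $\int_0^t\kappa e^{2\kappa s}\,ds\le\frac12e^{2\kappa t}$, the map $P\eta:=\int_0^{\cdot}g(\eta)\,ds$ is a contraction with constant $\frac12$. Its unique fixed point $\eta$ is the solution. Moreover,
$$
|\eta-\zeta|\le|P\eta-P\zeta|+|P\zeta-\zeta|\le\tfrac12|\eta-\zeta|+\sqrt T\,\|\dot\zeta-g(\zeta)\|.
$$
Now use $\|\cdot\|\le\sqrt T e^{2\kappa T}|\cdot|$. ∎

**Theorem 2.6** (strong stationarity). *Let $\bar\ell$ be a local minimizer of* (P) *or, more generally, let it satisfy* (2.2)*. Suppose that Assumption* 2.4 *holds. Then there is exactly one triple $(\xi,w,\lambda)\in H^1_T(Y^*)\times L^2(U)\times L^2(Y)$ such that*

$$
-\dot\xi-A^*\lambda+C^*w=J_y\quad\text{in }L^2(Y^*), \tag{2.4a}
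$$
$$
-B^*\lambda+D^*w=J_u\quad\text{in }L^2(U^*), \tag{2.4b}
$$
$$
\langle\xi(t),f'(\bar z(t);z)\rangle_Y\ge\langle\lambda(t),z\rangle_{Y^*}\quad\forall\,z\in Y^*,\ \text{a.e. in }(0,T), \tag{2.4c}
$$
$$
w+J_\ell=0\quad\text{in }L^2(U). \tag{2.4d}
$$

*Proof.* (1) *Elimination of the control.* By (2.2) for $\pm h$ and the bound in Assumption 2.2.3, the functional $J_\ell$ is bounded with respect to the norm of $L^2(U^*)$. Since $L^2(V)$ is dense in $L^2(U^*)$, the functional $-J_\ell$ has a unique continuous extension $w\in L^2(U)$. This is (2.4d). Put

$$
p:=J_y-C^*w,\qquad q:=J_u-D^*w. \tag{2.5}
$$

Suppose that $(\eta,v)\in H^1_0(Y)\times L^2(U)$ satisfies

$$
\dot\eta=F(A\eta+Bv). \tag{2.6}
$$

Then it solves (2.1) with $h:=C\eta+Dv$. Insert into (2.2) a sequence $h_n\in L^2(V)$ that tends to $h$ in $L^2(U^*)$. By Assumption 2.2.3 and (2.4d), the limit is

$$
\langle p,\eta\rangle+\langle q,v\rangle\ge0. \tag{2.7}
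$$

(2) *The penalty inequality.* Let $\rho\in L^2(Y^*)$ and $v\in L^2(U)$ be arbitrary, and set $\zeta:=\int_0^{\cdot}F(\rho)\,ds$. The residual of $\zeta$ in (2.6) is $F(\rho)-F(A\zeta+Bv)$, which has norm at most $L\|\rho-A\zeta-Bv\|$. Lemma 2.5 with $\kappa=L^2$ provides a solution $\eta$ of (2.6) and bounds $\|\eta-\zeta\|$. With $c:=2LTe^{2L^2T}\|p\|$, inequality (2.7) therefore gives

$$
\boxed{\ \langle p,\zeta\rangle+\langle q,v\rangle+c\,\|\rho-A\zeta-Bv\|\ \ge\ 0.\ } \tag{2.8}
$$

(3) *The multiplier.* For $\rho=0$ we have $\zeta=0$, so (2.8) for $\pm v$ yields $|\langle q,v\rangle|\le c\|Bv\|$. Thus $Bv\mapsto-\langle q,v\rangle$ is a well-defined bounded linear functional on the dense subspace $\operatorname{Rg}B$. Its unique continuous extension $\lambda\in L^2(Y)$ satisfies $q=-B^*\lambda$, which is (2.4b). The only solution of (2.4a) in $H^1_T(Y^*)$ is then $\xi:=\int_{\cdot}^T(p+A^*\lambda)\,ds$. This also proves that the triple is unique.

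(4) *The variational inequality.* Fix $\rho$. In (2.8), write $\langle q,v\rangle=-\langle\lambda,Bv\rangle$ and let $Bv$ tend to $\rho-A\zeta$, as Assumption 2.4 permits. Integrating by parts, with $\zeta(0)=0$ and $\xi(T)=0$, we obtain

$$
0\le\langle p+A^*\lambda,\zeta\rangle-\langle\lambda,\rho\rangle=\langle\xi,F(\rho)\rangle-\langle\lambda,\rho\rangle\qquad\forall\,\rho\in L^2(Y^*). \tag{2.9}
$$

Choosing $\rho=\chi_I z$, with $z\in Y^*$ and $I\subset(0,T)$ an arbitrary measurable set, gives (2.4c). ∎

*Remark 2.7 (comparison with the original proof).* System (2.4) is [2, (2.19)], and Theorem 2.6 is [2, Thm. 2.11] with one hypothesis removed.

(i) The function $\zeta$ and the approximation of $\rho-A\zeta$ from $\operatorname{Rg}B$ come from the proof of [2, Lem. 2.8]. That proof solves a sequence of auxiliary ODEs and shows that their solutions converge. It then approximates each of them by a sequence of controls and selects a diagonal sequence, along which the adjoint system is afterwards tested. In the proof above, the controls are gone after step (1). The only remaining limit is that of $Bv$ in an inequality which depends continuously on $Bv$.

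(ii) The removed hypothesis [2, Assump. 2.9] is the solvability of $-B^*\lambda=q$ in $L^2(Y)$. Steps (1) and (2) do not use Assumption 2.4. If step (3) is carried out with the Hahn–Banach theorem, it shows that this hypothesis holds at every local minimizer, even without the constraint qualification.

*Remark 2.8 (null sets).* As in the proof in [2], the vector $z$ in (2.4c) is fixed before a null set is discarded. Both sides of (2.4c) are continuous in $z$, so one null set serves for all $z$ in any given separable subset of $Y^*$. In particular, one null set serves for all $z$ if $Y$ is separable. In every case (2.4c) is equivalent to the integrated inequality $\langle\xi,F(\rho)\rangle\ge\langle\lambda,\rho\rangle$ for all $\rho\in L^2(Y^*)$. Indeed, (2.4c) gives this inequality for simple $\rho$, and $F$ is continuous.

For completeness we add the converse, which is [2, Thm. 2.13] and is proved by the same computation as there.

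**Theorem 2.9** (equivalence with B-stationarity). *If* (2.4) *has a solution in $H^1_T(Y^*)\times L^2(U)\times L^2(Y)$, then* (2.2) *holds. Under Assumption* 2.4*, the two conditions are equivalent.*

*Proof.* Let $(\eta,v)=S'(\bar\ell;h)$ and $\rho:=A\eta+Bv$, so that $\dot\eta=F(\rho)$ and $h=C\eta+Dv$. By (2.4a), (2.4b) and (2.4d), the left-hand side of (2.2) equals
$$
\langle-\dot\xi,\eta\rangle-\langle\lambda,A\eta+Bv\rangle=\langle\xi,F(\rho)\rangle-\langle\lambda,\rho\rangle.
$$
This is nonnegative by Remark 2.8. The opposite implication is Theorem 2.6. ∎

## 3. Application to viscous two-field damage.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain, and let $\alpha,\beta,\epsilon,r>0$. We put $Y=V:=L^2(\Omega)$ and $U:=H^1(\Omega)$, identify $Y^*$ with $Y$, and let $\Delta:U\to U^*$ be the weak Neumann Laplacian. The damage model, in the form [2, (4.4)], is

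$$
\dot d=\tfrac1\epsilon\max\big(\beta(\varphi-d)-r,\,0\big),\quad d(0)=0,\qquad -\alpha\Delta\varphi+\beta(\varphi-d)=\ell. \tag{3.1}
$$

The second equation says that $\varphi(t)$ minimizes the energy $\frac\alpha2\|\nabla\varphi\|_Y^2+\frac\beta2\|\varphi-d(t)\|_Y^2-\langle\ell(t),\varphi\rangle_U$. The first says that $\dot d(t)$ minimizes $\int_\Omega\big(\frac\epsilon2\eta^2+r\eta-\beta(\varphi(t)-d(t))\eta\big)\,dx$ among all $\eta\ge0$ in $Y$. Thus (3.1) is equivalent to the energetic formulation [2, (4.1)].

System (3.1) is the state system of (P) for $(y,u)=(d,\varphi)$ and

$$
f(z)=\tfrac1\epsilon\max(z-r,0),\qquad\Phi(d,\varphi)=\beta(\varphi-d),\qquad\Psi(d,\varphi)=-\alpha\Delta\varphi+\beta(\varphi-d). \tag{3.2}
$$

The residual estimate also verifies the hypotheses on the control-to-state map.

**Lemma 3.1.** *The data* (3.2) *satisfy Assumptions* 2.1.1–2.1.3 *and* 2.2*, and Assumption* 2.4 *holds at every control.*

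*Proof.* The mappings $\Phi$ and $\Psi$ are linear and bounded. The mapping $f$ is Lipschitz continuous, and it is directionally differentiable by dominated convergence. Since $U$ is dense in $Y$, the space $V$ embeds densely in $U^*$, and $B:v\mapsto\beta v$ has dense range.

By the Lax–Milgram lemma, $G:=(-\alpha\Delta+\beta)^{-1}:U^*\to U$ exists and is bounded. We eliminate $\varphi=G(\beta d+\ell)$ from (3.1) and $v=G(\beta\eta+h)$ from (2.1). With $M:=\beta(\beta G-\mathrm{id})$, $N:=\beta G$ and $z:=Md+N\ell$, the two systems become

$$
\dot d=f(Md+N\ell),\qquad\dot\eta=f'(z;M\eta+Nh). \tag{3.3}
$$

Lemma 2.5 applies to both, with a constant $\kappa$ independent of $\ell,h\in L^2(U^*)$. So both are uniquely solvable. Let $\eta_h$ denote the solution of the second.

The residual of $\eta_{h'}$ in the equation for $\eta_h$ is bounded by a multiple of $\|h-h'\|_{L^2(U^*)}$. By (2.3), the map $h\mapsto(\eta_h,G(\beta\eta_h+h))$ is Lipschitz continuous from $L^2(U^*)$ to $L^2(Y)\times L^2(U)$. It also vanishes at $0$.

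Finally, put $\rho:=M\eta_h+Nh$. The residual of $d+\tau\eta_h$ in the state equation with control $\ell+\tau h$ is $f(z)+\tau f'(z;\rho)-f(z+\tau\rho)$. By dominated convergence, it is $o(\tau)$ in $L^2(Y)$ as $\tau\searrow0$. Hence (2.3) yields $S'(\ell;h)=(\eta_h,G(\beta\eta_h+h))$. This proves Assumption 2.2.2, and Assumption 2.2.3 follows from the Lipschitz continuity just shown. ∎

**Theorem 3.2** (strong stationarity for the damage model). *Let $J:L^2(Y)\times L^2(U)\times L^2(V)\to\mathbb R$ be Fréchet differentiable. Let $\bar\ell\in L^2(V)$ be a local minimizer of $J$ subject to* (3.1)*, with state $(\bar d,\bar\varphi)$, and set $\bar z:=\beta(\bar\varphi-\bar d)$. Then there is exactly one triple $(\xi,w,\lambda)\in H^1_T(Y)\times L^2(U)\times L^2(Y)$ with*

$$
-\dot\xi+\beta\lambda-\beta w=J_d,\qquad-\beta\lambda-\alpha\Delta w+\beta w=J_\varphi,\qquad w+J_\ell=0, \tag{3.4a}
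$$
$$
\tfrac1\epsilon\chi_{\{\bar z>r\}}\,\xi\le\lambda\le\tfrac1\epsilon\chi_{\{\bar z\ge r\}}\,\xi\quad\text{a.e. in }(0,T)\times\Omega. \tag{3.4b}
$$

*Conversely, every control for which* (3.4) *has such a solution satisfies* (2.2).

*Proof.* By Lemma 3.1, Theorems 2.6 and 2.9 apply. The equations (3.4a) are (2.4a), (2.4b) and (2.4d) for the data (3.2). It remains to see that (3.4b) is equivalent to the integrated inequality of Remark 2.8. With $\rho^\pm:=\max(\pm\rho,0)$, we have
$$
F(\rho)=\tfrac1\epsilon\big(\chi_{\{\bar z\ge r\}}\rho^+-\chi_{\{\bar z>r\}}\rho^-\big).
$$
Testing that inequality with $\rho=\pm\chi_\omega$, for measurable $\omega\subset(0,T)\times\Omega$, gives (3.4b). For the converse, multiply the upper bound in (3.4b) by $\rho^+$ and the lower bound by $-\rho^-$, add, and integrate. ∎

*Remark 3.3.* Condition (3.4b) says that $\lambda=\frac1\epsilon\chi_{\{\bar z>r\}}\xi$ where $\bar z\ne r$, and that $0\le\lambda\le\frac1\epsilon\xi$ where $\bar z=r$. Hence Theorem 3.2 contains [2, Thms. 4.5 and 4.7]. In [2], the objective is required to be continuously Fréchet differentiable and Lipschitz continuous on bounded sets. These properties enter the regularization argument in [2, App. B], which establishes $\lambda\in L^2(0,T;L^2(\Omega))$. Here that regularity comes from step (3) of the proof of Theorem 2.6.
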